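# How Close Is Almost Indistinguishable? Sharp Stability between the Weisfeiler–Leman Distance and Convex Co-Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributed combinatorial complexes can be compared by the combinatorial complex Weisfeiler–Leman (CCWL) distance $D_{\rm CCWL}$, which follows message passing, or by convex co-optimal transport (Co-OT), a linear program with value $D^{\rm cvx}$. Recent work proves that these pseudometrics vanish on the same pairs, but gives no relation between their positive values. We determine that relation. For complexes of bounded height with at most $n$ cells and arbitrary degrees, we prove

$$D^{\rm cvx}\le C\,\frac{\log\log (n/D_{\rm CCWL})}{\log(1/D_{\rm CCWL})},\qquad D_{\rm CCWL}\le C\,\big(n^2D^{\rm cvx}\big)^{c/\log\log n}.$$

We then construct complexes showing that both inequalities are optimal. The first is attained up to a constant factor whenever $1/n\le D_{\rm CCWL}\le1/\log n$. In the second, neither the factor $n^2$ nor the order of the exponent can be improved. In particular, neither distance is bounded by a fixed power of the other, even with a prefactor polynomial in $n$.

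## 1 Introduction

The CCWL test limits what a broad class of message-passing topological neural networks can distinguish [2]. Since the test returns only a yes or a no, [1] introduced two quantitative versions of it. The *CCWL distance* compares neighborhood distributions by nested optimal transport, extending the WL distance for graphs [11]. *Convex Co-OT* chooses one coupling per rank and measures how far these couplings are from commuting with incidence. The main result of [1], Proposition 4.2, says that both vanish exactly on CCWL-equivalent pairs. It is the analogue for complexes of the fractional isomorphism theorem [15, 17].

A common zero set does not tell us whether one distance can stand in for the other. The experiments in [1] find a strong correlation on random complexes, and quantitative relations are left for future work.

Two lines of work on graphs come closest to this question. Böker [5] and Böker et al. [6] show that a cut-norm relaxation of fractional isomorphism, tree densities, and WL-type metrics induce the same topology on dense graphs. These equivalences rest on compactness. Sverdlov et al. [16] construct an embedding of graphs of bounded size that is bi-Lipschitz both for the doubly stochastic metric, a close relative of convex Co-OT, and for the Tree Mover's Distance [13]. Those two metrics are therefore equivalent at each fixed size, but the argument uses piecewise linearity and gives no rate as the size grows. More recently, Breitung et al. [7] obtained explicit comparisons between nonconvex transport distances and their bijective counterparts. Their results concern isomorphism rather than WL equivalence.

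We give explicit comparisons for the two distances of [1], with matching lower bounds. Our contributions are:

- *We bound convex Co-OT by the CCWL distance, at each finite depth and over all depths.*
- *We bound the CCWL distance by convex Co-OT, losing only a factor $O(\log n)$ per refinement step, whatever the degrees.*
- *We construct two families of complexes that attain these bounds, which determines the modulus of continuity in both directions.*

## 2 Preliminaries

This section recalls the definitions of [1] and fixes our assumptions. Logarithms are natural unless a base is shown. For a matrix $H$, we write $H_u$ for row $u$, $\|H\|_1$ for the sum of the absolute values of its entries, and $\|H\|_\infty=\max_u\|H_u\|_1$. The 1-Wasserstein distance for a ground pseudometric $d$ is $W_d$.

### 2.1 Attributed combinatorial complexes

An attributed combinatorial complex (ACC) $\mathcal X$ consists of a family $X$ of nonempty subsets of a finite vertex set, an inclusion-monotone rank function, and an attribute for each cell. All singletons are cells of rank $0$. The cells of rank $r$ form $X_r$, and the largest rank is the *height*.

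The boundary $\mathcal N_B(x)$ consists of the subcells of $x$ one rank lower. The coboundary $\mathcal N_C(x)$ consists of its supercells one rank higher. The two adjacency channels consist of neighbor–mediator pairs:

$$\mathcal A_\downarrow(x)=\{(y,z):z\in\mathcal N_B(x),\ y\in\mathcal N_C(z)\},\qquad \mathcal A_\uparrow(x)=\{(y,z):z\in\mathcal N_C(x),\ y\in\mathcal N_B(z)\}.$$

Let $\boldsymbol m(x)$ list the sizes of these four sets. Let $\kappa_x^a$, for $a\in\{B,C,\downarrow,\uparrow\}$, be the uniform measures on them. The *augmented attribute* of $x$ consists of its attribute, its rank, $\boldsymbol m(x)$, and $\boldsymbol n(\mathcal X)=(|X_r|)_r$. Augmented attributes are compared by a bounded metric $d_0$. We rescale so that $d_0\le1$ and an empty channel is at distance $1$ from a nonempty one.

### 2.2 The CCWL distance

Fix positive channel weights $\alpha_{id},\alpha_B,\alpha_C,\alpha_\downarrow,\alpha_\uparrow$ with sum $1$ and minimum $\alpha$. For two ACCs, put $V=X\sqcup Y$ and $V_r=X_r\sqcup Y_r$. By [1, Proposition C.1], the recursive ground metrics induce pseudometrics $d_t\le1$ on $V$ satisfying

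$$d_{t+1}(u,v)=\alpha_{id}\,d_t(u,v)+\sum_{a\in\{B,C,\downarrow,\uparrow\}}\alpha_a W_{d_t}(\kappa_u^a,\kappa_v^a).\tag{1}$$

On pairs, the ground cost is the average of the two $d_t$-distances. A channel term is $0$ if both channels are empty and $1$ if exactly one is. Note that $d_{t+1}\ge\alpha d_t$.

Fix rank weights $w_r>0$. Let $\mu_{\mathcal X}$ give each occupied rank mass proportional to $w_r$, spread uniformly over its cells. Then

$$D^{(t)}(\mathcal X,\mathcal Y)=W_{d_t}(\mu_{\mathcal X},\mu_{\mathcal Y}),\qquad D_{\rm CCWL}=\sup_{t\ge0}D^{(t)}.$$

### 2.3 Convex Co-Optimal Transport

Fix weights $\beta_r,\tau_r>0$, and let $I_r^{\mathcal X}$ be the $X_{r-1}\times X_r$ incidence matrix. If $|X_r|=|Y_r|=n_r$ for all $r$, then $D^{\rm cvx}(\mathcal X,\mathcal Y)$ is the minimum of

$$\sum_r\frac{\beta_r}{n_r}\sum_{x,y}S_r(x,y)d_0(x,y)+\sum_{r\ge1}\tau_r\frac{\|I_r^{\mathcal X}S_r-S_{r-1}I_r^{\mathcal Y}\|_1+\|(I_r^{\mathcal X})^\top S_{r-1}-S_r(I_r^{\mathcal Y})^\top\|_1}{2n_{r-1}n_r}\tag{2}$$

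over doubly stochastic $X_r\times Y_r$ matrices $S_r$. Terms involving an empty rank are omitted. The rank couplings are $\pi_r=S_r/n_r$.

For unequal rank sizes, [1] uses rectangular couplings. We need only two facts about that case. The distance is at least its rank-$0$ attribute term, and it is at most the sum of the weights $\beta_r,\tau_r$ up to the larger height [1, Lemma D.2].

### 2.4 Standing assumptions

Fix a height bound $R\ge1$. For $n\ge16$, let $\mathfrak C_n$ be the class of nonempty ACCs with height at most $R$ and at most $n$ cells.

We assume that, for some $\sigma\in(0,1]$, we have $d_0\ge\sigma$ whenever two augmented attributes differ in rank, in $\boldsymbol m$, or in $\boldsymbol n$. The metric proposed in [1, Remark C.8] has this property with $\sigma=1/4$. The original attributes may lie in any metric space.

The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $R$, $\sigma$ and the weights.

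## 3 Stability of the equivalence

### 3.1 From the CCWL distance to convex Co-OT

The CCWL distance uses a separate transport plan for each pair of cells at each depth. Convex Co-OT requires one plan per rank. To pass from the first to the second, we replace color classes by random clusters of small diameter and average the resulting plans over depths.

**Proposition 3.1 (CCWL controls convex Co-OT).** *For $\mathcal X,\mathcal Y\in\mathfrak C_n$ and every $t\ge1$,*

$$D^{\rm cvx}\le \frac Ct+(Ct\log n)^{t+1}D^{(t)}.\tag{3}$$

*Consequently, if $D_{\rm CCWL}\le\delta$ with $0<\delta<1$, then*

$$D^{\rm cvx}\le C\,\frac{\log\log(n/\delta)}{\log(1/\delta)}.\tag{4}$$

The proof is in Appendix A. The clustering is that of Calinescu, Karloff and Rabani [9]. Its use to compare transport cost with an $\ell_1$ distance is in the spirit of Charikar [10].

### 3.2 From convex Co-OT to the CCWL distance

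In the other direction, we regard a near-solution of (2) as a Markov chain that almost commutes with neighborhood aggregation. Such a chain preserves neighborhood distributions on average. A smoothing inequality, applied at all time scales, shows that a typical single step also changes them little.

**Proposition 3.2 (Convex Co-OT controls CCWL).** *For $\mathcal X,\mathcal Y\in\mathfrak C_n$ and every $t\ge0$,*

$$D^{(t)}\le C(C\log n)^t\big(n^2D^{\rm cvx}\big)^{1/3}.\tag{5}$$

*Moreover,*

$$D_{\rm CCWL}\le C\big(n^2D^{\rm cvx}\big)^{c/\log\log n}.\tag{6}$$

The proof is in Appendix B. The smoothing step adapts the Markov cotype argument of Ball [3] and Mendel and Naor [14].

Letting $\delta\to0$ in (4) and setting $D^{\rm cvx}=0$ in (6) recovers the equality of zero sets in [1, Proposition 4.2].

## 4 Optimality of the bounds

In this section we also assume that there are infinitely many attribute values, called *labels*, such that $d_0\ge\sigma$ between cells with different labels. This holds for categorical attributes under the metric of [1, Remark C.8].

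### 4.1 Two separating families

The first family has a twist, as in the construction of Cai, Fürer and Immerman [8]. Local transport plans can hide this twist, but a global plan cannot.

**Proposition 4.1 (Close for CCWL, far for convex Co-OT).** *For all integers $k\ge2$ and $m\ge1$, there are ACCs of height $1$ with at most $2^{3km}$ cells such that*

$$D^{\rm cvx}\ge c/k,\qquad D_{\rm CCWL}\le(km)^{-(k-1)}.$$

The second family is built from flags of subspaces of $\mathbb F_2^N$. Along a chain of layers, a plan that commutes exactly with incidence can increase its mixing rate by a factor $24N$ per layer. The CCWL distance loses only a constant factor per layer.

**Proposition 4.2 (Close for convex Co-OT, far for CCWL).** *For every $t\ge1$ and every $N\ge6$ with $N\equiv2\pmod4$, there are ACCs of height $1$ with at most $t\,2^{CN^2}$ cells such that*

$$D^{\rm cvx}\le\beta_0(24N)^{-t},\qquad D_{\rm CCWL}\ge e^{-Ct}.$$

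Both constructions are given in Appendix C.

### 4.2 The sharp moduli of continuity

Taking suprema over pairs in $\mathfrak C_n$, define

$$\omega_n(\delta)=\sup\{D^{\rm cvx}:D_{\rm CCWL}\le\delta\},\qquad \omega_n'(\varepsilon)=\sup\{D_{\rm CCWL}:D^{\rm cvx}\le\varepsilon\}.$$

The four propositions combine into our main result.

**Theorem 4.3 (Sharp stability).** *For all sufficiently large $n$,*

$$\omega_n(\delta)=\Theta\!\left(\frac{\log\log n}{\log(1/\delta)}\right)\qquad\text{for }\ \frac1n\le\delta\le\frac1{\log n},$$

$$\omega_n'(\varepsilon)=\varepsilon^{\,\Theta(1/\log\log n)}\qquad\text{for }\ e^{-\sqrt n}\le\varepsilon\le n^{-3}.$$

*If $R\ge2$, then also $\omega_n'(C/n^2)\ge c$, so the factor $n^2$ in (6) has optimal order. Finally, for no fixed $a,\gamma>0$ is either distance bounded on all $\mathfrak C_n$ by $n^a$ times the $\gamma$-th power of the other.*

The proof is in Appendix D. In particular, a bound $D_{\rm CCWL}\le\delta_n$ forces $D^{\rm cvx}\to0$ exactly when $\delta_n$ decays faster than every power of $1/\log n$.

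## 5 Conclusion

The CCWL distance and convex Co-OT control each other quantitatively, and in both directions the optimal loss is governed by $\log\log n$. The correlation observed in [1] therefore does not extend to a worst-case linear or fixed-exponent relation. Our upper bounds hold at every precision. The matching lower bounds cover the ranges in Theorem 4.3 and use a number of labels that grows with $n$. We leave open the exact moduli outside these ranges and on special classes, such as simplicial complexes.

## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

# Appendix

If $\boldsymbol n(\mathcal X)\ne\boldsymbol n(\mathcal Y)$, then $D^{(t)}\ge\sigma\alpha^t$ and $D^{\rm cvx}\ge\beta_0\sigma$. Both distances are bounded, so (3), (5) and (6) hold once $C$ is large. In proving these three inequalities we therefore assume $|X_r|=|Y_r|=n_r$ for all $r$.

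## A Bounding convex Co-OT (Proposition 3.1)

### A.1 Random nested partitions

Put $\ell=1+\log(2n)$.

**Lemma A.1 (Random clustering, [9]).** *Let $d$ be a pseudometric on at most $2n$ points, and let $\rho>0$. There is a random self-map $g$ such that $d(u,g(u))\le\rho$ always, and $\Pr[g(u)\ne g(v)]\le\ell\,d(u,v)/\rho$.*

*Proof.* Choose a uniform radius in $[0,\rho]$ and an independent uniform ordering of the points. Let $g(u)$ be the first point whose closed ball of that radius contains $u$.

Given $u,v$, list the points as $z_1,z_2,\dots$ by increasing distance to $\{u,v\}$. Suppose that $g(u)\ne g(v)$, and that $z_j$ is the earlier of the two in the random order. Then the radius lies between $d(z_j,u)$ and $d(z_j,v)$, and $z_j$ precedes $z_1,\dots,z_{j-1}$. This has probability at most $d(u,v)/(\rho j)$. Sum over $j$. □

Inequality (3) is trivial for $t\le1/\sigma$, so fix $t>1/\sigma$. Set

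$$\rho_s=\frac1t\Big(\frac{\alpha}{t\ell}\Big)^s,\qquad0\le s\le t.$$

Apply Lemma A.1 within each $V_r$ to $(d_s,\rho_s)$, obtaining independent maps $g_0,\dots,g_t$. Let $\mathcal P_s$ partition $V$ by the values of $(g_0,\dots,g_s)$. For $i\le s$ we have $d_i/\rho_i\le(t\ell)^{i-s}d_s/\rho_s$. Hence, for cells of equal rank,

$$\Pr[\mathcal P_s\text{ separates }u,v]\le2\ell\,d_s(u,v)/\rho_s.\tag{7}$$

Let $E_s$ be the matrix that averages over the parts of $\mathcal P_s$, restricted to the rank required by the context. Put $E_{-1}=0$ and $\bar E=t^{-1}\sum_{s=0}^{t-1}E_s$. Write $\langle H\rangle$ for the mean absolute entry of $H$. Multiplying by $E_s$ on either side does not increase $\langle H\rangle$.

### A.2 Approximate commutation

**Lemma A.2 (Averaging over depths).** *Let $r,r'$ be adjacent occupied ranks, in either order. Let $A$ be the $V_r\times V_{r'}$ incidence matrix of the disjoint union. Then $\mathbb E\langle A\bar E-\bar EA\rangle\le34/t$.*

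*Proof.* Fix $s<t$ and $u\in V_r$. Condition on $v=g_{s+1}(u)$, which is independent of $\mathcal P_s$. Since

$$d_0(u,v)\le\alpha^{-s-1}\rho_{s+1}\le1/t<\sigma,$$

the rows $A_u$ and $A_v$ have the same sum.

If this sum is nonzero, let $\kappa_u,\kappa_v$ be the normalized rows. By (1), $W_{d_s}(\kappa_u,\kappa_v)\le\rho_{s+1}/\alpha$. Integrating (7) against an optimal coupling gives

$$\mathbb E\langle(A_u-A_v)E_s\rangle\le\mathbb E\sum_{Q\in\mathcal P_s}|\kappa_u(Q)-\kappa_v(Q)|\le\frac{4\ell\rho_{s+1}}{\alpha\rho_s}=\frac4t.$$

If the sum is zero, the left side vanishes. The matrix with rows $A_{g_{s+1}(u)}E_s$ is fixed by left multiplication by $E_{s+1}$. Therefore

$$\mathbb E\langle(I-E_{s+1})AE_s\rangle\le8/t.\tag{8}$$

The differences $\Delta_s=E_s-E_{s-1}$ are mutually orthogonal projections, and

$$(I-E_s)AE_s=\Delta_{s+1}A\Delta_s+(I-E_{s+1})AE_s+E_{s+1}(I-E_s)AE_{s-1}.$$

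The sum $\sum_{s<t}\Delta_{s+1}A\Delta_s$ is an orthogonal projection of $A$ for the Frobenius inner product. Its mean squared entry is thus at most $1$, and so is its mean absolute entry. Together with (8), this gives

$$\mathbb E\Big\langle\frac1t\sum_{s<t}(I-E_s)AE_s\Big\rangle\le\frac{17}t.$$

Apply the same bound to $A^\top$, and use $AE_s-E_sA=(I-E_s)AE_s-E_sA(I-E_s)$. □

### A.3 Constructing the couplings

*Proof of Proposition 3.1.* Let $E_s^{XY}$ denote the $X_r\times Y_r$ block of $E_s$. We first evaluate (2) at the matrices $2\bar E^{XY}$, which need not be doubly stochastic.

Each of them has total mass at most $n_r$ and is supported on pairs with $d_0\le2\rho_0=2/t$. Since $A$ is block diagonal with respect to $X\sqcup Y$, the incidence residuals are blocks of $2(A\bar E-\bar EA)$. By Lemma A.2, the expected value of (2) is at most $C/t$.

Next we correct the marginals. For a part $Q\subseteq V_r$ of $\mathcal P_s$, put $x_Q=|Q\cap X|$ and $y_Q=|Q\cap Y|$, and let $b_{r,s}=\sum_Q|x_Q-y_Q|$. Consider the matrix equal to $1/\max(x_Q,y_Q)$ on each $(Q\cap X)\times(Q\cap Y)$ and zero elsewhere. It is doubly substochastic, is entrywise at most $2E_s^{XY}$, and has mass $n_r-b_{r,s}/2$. Complete it to a doubly stochastic matrix $S_{r,s}$ by coupling its row and column deficits. Then

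$$\|S_{r,s}-2E_s^{XY}\|_1\le b_{r,s}.$$

Changing $S_r$ by a matrix of norm $b$ changes (2) by at most $Cb/n_r$. It remains to bound $\mathbb E\,b_{r,s}/n_r$.

Cells of different ranks satisfy $d_t/\rho_t\ge\sigma$. So (7), at $s=t$, holds for all pairs of cells after its right side is divided by $\sigma$. Integrate it against a coupling that attains $D^{(t)}$. Since $\mathcal P_t$ refines $\mathcal P_s$,

$$\mathbb E\,\frac{b_{r,s}}{n_r}\le C\,\mathbb E\sum_{Q\in\mathcal P_t}|\mu_{\mathcal X}(Q)-\mu_{\mathcal Y}(Q)|\le\frac{C\ell D^{(t)}}{\rho_t}.$$

The feasible family $S_r=t^{-1}\sum_{s<t}S_{r,s}$ therefore has expected cost at most $C/t+C\ell D^{(t)}/\rho_t$. This proves (3).

For (4), put $\lambda=\log\log(n/\delta)\ge1$ and $t=\lfloor c\log(1/\delta)/\lambda\rfloor$, with $c\le1$ small. If $t=0$, then (4) follows from the boundedness of $D^{\rm cvx}$. Otherwise both $t$ and $\log n$ are at most $e^\lambda$, so

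$$t(Ct\log n)^{t+1}\le e^{C'\lambda t}\le1/\delta.$$

Now (3) gives $D^{\rm cvx}\le(C+1)/t$, which implies (4). □

## B Bounding the CCWL distance (Proposition 3.2)

### B.1 Reduction to almost commuting kernels

Adjoin to $V$ a point $\bot$ at $d_0$-distance $1$ from every cell, and call the result $\bar V$. We use four Markov kernels on $\bar V$, called the *channel kernels*:

- $P^B$ moves uniformly to the boundary, and $P^C$ moves uniformly to the coboundary.
- $P^\downarrow$ moves from $u$ to $z\in\mathcal N_B(u)$ with probability $|\mathcal N_C(z)|/|\mathcal A_\downarrow(u)|$.
- $P^\uparrow$ moves from $u$ to $z\in\mathcal N_C(u)$ with probability $|\mathcal N_B(z)|/|\mathcal A_\uparrow(u)|$.

Each moves to $\bot$ when the channel is empty, and each fixes $\bot$. Define pseudometrics on $\bar V$, bounded by $1$, by

$$\hat d_0=d_0,\qquad\hat d_{s+1}(u,v)=\max\Big\{\hat d_s(u,v),\ \max_PW_{\hat d_s}(P_u,P_v)\Big\}.$$

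We claim that

$$d_t\le\hat d_{2t}\quad\text{on }V.\tag{9}$$

By induction, it suffices to bound each of the five distances in (1) by $\hat d_{2t+2}(u,v)$. This is immediate except for a pair channel that is nonempty at both cells. There, first couple the mediators $z,z'$ optimally for $\hat d_{2t+1}$; their laws are rows of $P^\downarrow$ or $P^\uparrow$. Then couple the neighbors optimally for $\hat d_{2t}$; their conditional laws are rows of $P^C$ or $P^B$. The conditional cost is at most $\hat d_{2t+1}(z,z')$, so the total cost is at most $\hat d_{2t+2}(u,v)$.

**Definition B.1 (Admissible pair).** A probability vector $\nu$ and a Markov kernel $K$ on $\bar V$ are *$\eta$-admissible* if, for every channel kernel $P$,

$$\|\nu K-\nu\|_1\le\eta,\qquad\|KP-PK\|_\infty\le\eta,\qquad\max_u\sum_vK(u,v)d_0(u,v)\le\eta.$$

Suppose that $(\nu,K)$ is $\eta$-admissible. By telescoping and the triangle inequality, $(\nu,K^j)$ is $j\eta$-admissible and $(\nu P,K)$ is $2\eta$-admissible. The resolvent

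$$G_k=\big(I+k(I-K)\big)^{-1}=\frac1{k+1}\sum_{j\ge0}\Big(\frac k{k+1}\Big)^jK^j$$

is an average of powers of $K$ with mean exponent $k$. Hence $(\nu,G_k)$ is $k\eta$-admissible.

**Lemma B.2 (From couplings to kernels).** *Let $(S_r)$ minimize (2), and put $\varepsilon=n^2D^{\rm cvx}$. Define $K(x,y)=K(y,x)=S_r(x,y)$ for $x\in X_r$ and $y\in Y_r$, put $K(\bot,\bot)=1$, and let all other entries be zero. Let $\nu=(\mu_{\mathcal X}+\mu_{\mathcal Y})/2$. Then $(\nu,K)$ is $C\varepsilon$-admissible.*

*Proof.* We have $\nu K=\nu$ and $\sum_{u,v}K(u,v)d_0(u,v)\le C\varepsilon/n$. This gives the first and third conditions.

For the second, work first on $V\times V$. Let $A$ be the boundary or coboundary indicator matrix underlying $P$. The blocks of $AK-KA$ are the residuals in (2), up to sign and transposition. So $\|AK-KA\|_1\le C\varepsilon$.

Obtain $K'$ from $K$ by deleting the entries with $\boldsymbol m(u)\ne\boldsymbol m(v)$. Then $\|K-K'\|_1\le C\varepsilon/n$. The row and column sums of $A$ are at most $n$, so $\|AK'-K'A\|_1\le C\varepsilon$.

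Write $P(u,z)=a(u)A(u,z)b(z)$, where $a,b\ge0$ are functions of $\boldsymbol m$. Then

$$(PK'-K'P)(u,z)=a(u)b(z)\,(AK'-K'A)(u,z).$$

If $(AK')(u,z)>0$, some neighbor $z'$ of $u$ has $\boldsymbol m(z')=\boldsymbol m(z)$, and so $a(u)b(z)=P(u,z')\le1$. If $(K'A)(u,z)>0$, then likewise $a(u)b(z)=P(v,z)\le1$ for some $v$. Thus $\|PK'-K'P\|_1\le C\varepsilon$, and $\|PK-KP\|_\infty\le C\varepsilon$ on $V\times V$.

On $\bar V$, the rows of $PK-KP$ sum to zero and the row of $\bot$ vanishes. Including $\bot$ therefore at most doubles the norm. □

### B.2 A smoothing inequality

Fix an $\eta$-admissible pair, and let $\mathbb E_{\nu,K}$ denote expectation over $u\sim\nu$ and $v\sim K_u$. Given a seminorm $\|\cdot\|_*$ on row vectors, define two seminorms on matrices:

$$|H|=\big(\mathbb E_{\nu}\|H_u\|_*^2\big)^{1/2},\qquad\nabla(H)=\big(\mathbb E_{\nu,K}\|H_u-H_v\|_*^2\big)^{1/2}.$$

**Lemma B.3 (Smoothing).** *If $\|H_u\|_*\le1$ for all $u$, then for every $k\ge1$,*

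$$\nabla(G_kH)\le C\sqrt{\log n}\,\big(|H|/\sqrt k+\sqrt\eta\big).$$

*Proof.* Put $p=1+1/\log(2n+1)$, so that $\|\xi\|_1\le e\|\xi\|_p$ on $\mathbb R^{\bar V}$. The uniform convexity inequality of [4] states that, for $1<p\le2$,

$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2.$$

Hence $s\mapsto\|x+sy\|_p^2-(p-1)s^2\|y\|_p^2$ is convex and lies above its tangent at $0$. For a random vector $\xi$, take $x=\mathbb E\xi$, $y=\xi-x$ and $s=1$. The linear term has mean zero, so

$$\mathbb E\|\xi\|_p^2-\|\mathbb E\xi\|_p^2\ge(p-1)\,\mathbb E\|\xi-\mathbb E\xi\|_p^2.\tag{10}$$

Let $h=G_k\operatorname{diag}(\|H_u\|_*)$. Then $\|h_u\|_p\le1$, and

$$\|(G_kH)_u-(G_kH)_v\|_*\le\|h_u-h_v\|_1.$$

The definition of $G_k$ expresses $h_u$ as a mean:

$$h_u=\frac1{k+1}\|H_u\|_*\,\delta_u+\frac k{k+1}\sum_vK(u,v)h_v.$$

Applying (10) to this mean gives

$$(p-1)k\sum_vK(u,v)\|h_u-h_v\|_p^2\le\|H_u\|_*^2+k\sum_vK(u,v)\|h_v\|_p^2-k\|h_u\|_p^2.$$

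Since $\|\nu K-\nu\|_1\le\eta$, the $\nu$-average of the right side is at most $|H|^2+k\eta$. Divide by $(p-1)k$. □

**Lemma B.4 (Loss per refinement step).** *There is a constant $C_0\ge1$ such that, for all $s\ge0$, all $\eta>0$ and all $\eta$-admissible pairs,*

$$\big(\mathbb E_{\nu,K}\,\hat d_s(u,v)^2\big)^{1/2}\le a_s\eta^{1/3},\qquad a_s=(C_0\log n)^{s/2}.$$

*Proof.* The statement is trivial for $\eta\ge1$, so let $\eta<1$. The case $s=0$ follows from $d_0^2\le d_0$.

Assume the statement at $s$ for all admissible pairs. Use the seminorm

$$\|\xi\|_*=\sup\Big\{\Big|\sum_z\xi(z)f(z)\Big|:\ 0\le f\le1,\ f\text{ is 1-Lipschitz for }\hat d_s\Big\}.$$

It is at most $\|\xi\|_1$. By Kantorovich duality, it equals $W_{\hat d_s}$ on differences of probability vectors.

Fix a channel kernel $P$ and put $H^{(k)}=(I-G_k)P$. The rows of $P$ and of $H^{(k)}$ have seminorm at most $1$. Since $\|G_kP-PG_k\|_\infty\le k\eta$,

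$$\|H^{(k)}_u\|_*\le\sum_{z,z'}P(u,z)G_k(z,z')\hat d_s(z,z')+k\eta.$$

Apply Jensen's inequality, and then the induction hypothesis to the $2k\eta$-admissible pair $(\nu P,G_k)$. For $k\eta\le1$, this gives

$$|H^{(k)}|\le a_s(2k\eta)^{1/3}+k\eta\le3a_s(k\eta)^{1/3}.\tag{11}$$

Choose $J$ with $2^J\le1/\eta<2^{J+1}$. The identity $G_k-G_{2k}=G_{2k}(I-G_k)$ yields

$$P=H^{(1)}+\sum_{i=0}^{J-1}G_{2^{i+1}}H^{(2^i)}+G_{2^J}P.$$

We bound $\nabla$ on each term. Approximate stationarity gives

$$\nabla(H^{(1)})\le2|H^{(1)}|+\sqrt\eta\le7a_s\eta^{1/3}.$$

For $i<J$ we have $\sqrt\eta\le\eta^{1/3}2^{-i/6}$, so Lemma B.3 and (11) give

$$\nabla\big(G_{2^{i+1}}H^{(2^i)}\big)\le C\sqrt{\log n}\;a_s\eta^{1/3}2^{-i/6}.$$

Lemma B.3 also gives $\nabla(G_{2^J}P)\le C\sqrt{\eta\log n}$.

Summing, $\nabla(P)\le C\sqrt{\log n}\,a_s\eta^{1/3}$, with $C$ independent of $s$ and $C_0$. Since $\hat d_{s+1}(u,v)\le\hat d_s(u,v)+\sum_P\|P_u-P_v\|_*$, the induction closes when $C_0$ is large. □

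### B.3 Passing to all depths

**Lemma B.5 (Late refinements add little).** *For cells $u,v$ of equal rank and $T\ge t$, we have $d_T(u,v)\le d_t(u,v)+Ce^{-ct}$.*

*Proof.* Let $\theta_t(r)$ be the supremum of $d_T(u,v)-d_t(u,v)$ over $T\ge t$ and $u,v\in V_r$. Set $\theta_t(r)=0$ for empty ranks and for $r=-1$. Put $\theta_t=\max_r\theta_t(r)$, so that $0\le\theta_t\le1$.

In the recursion (1) for $d_{T+1}$, use the couplings that are optimal for $d_t$. These pair only cells of equal rank, and terms with an empty channel do not depend on the depth. Hence

$$\theta_{t+1}(r)\le(1-\alpha_B)\theta_t+\alpha_B\theta_t(r-1).$$

Thus $\theta_t$ is nonincreasing. Induction on $r$ gives $\theta_{t'}(r)\le(1-\alpha_B^{r+1})\theta_t$ for all $t'\ge t+r+1$. In particular, $\theta_{t+R+1}\le(1-\alpha_B^{R+1})\theta_t$. □

*Proof of Proposition 3.2.* Take $\nu,K,\varepsilon$ from Lemma B.2. Weighting the optimal rank couplings by the rank masses gives a rank-preserving coupling $\pi$ of $\mu_{\mathcal X}$ and $\mu_{\mathcal Y}$. By (9) and Lemma B.4,

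$$\int d_t\,d\pi=\mathbb E_{\nu,K}\,d_t\le C(C_0\log n)^t\varepsilon^{1/3}.$$

If $\varepsilon=0$, this follows by letting $\eta\to0$. This proves (5).

By Lemma B.5, for every $t\ge0$,

$$D_{\rm CCWL}\le C(C_0\log n)^t\varepsilon^{1/3}+Ce^{-ct}.$$

For $0<\varepsilon<1$, take $t=\lfloor\log(1/\varepsilon)/(6\log(C_0\log n))\rfloor$. The right side is then at most $C\varepsilon^{1/6}+C\varepsilon^{c/\log\log n}$, which gives (6). The case $\varepsilon=0$ follows from (5), and the case $\varepsilon\ge1$ is trivial. □

## C Construction of the separating families

### C.1 Twisted sign chains (Proposition 4.1)

**The two complexes.** Let $J=\{-k,\dots,k\}\times[m]$, and call its elements *positions*. For a parity $p\in\{0,1\}$, partition $J$ into *$p$-blocks*: the pairs $\{(s,i),(s+1,i)\}$ with $-k\le s<k$ and $s\equiv p\pmod2$, and the remaining singletons. Let $\Sigma_p$ be the set of $z\in\{\pm1\}^J$ that are constant on $p$-blocks. Both sets $\Sigma_p$ have $2^{(k+1)m}$ elements.

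Both complexes have the vertices $(p,z)$, $z\in\Sigma_p$, and the rank-$1$ cells

$$U_{j,b}=\{(p,z):z_j=b\},\qquad j\in J,\ b=\pm1.$$

These sets are distinct, because no two positions share a block for both parities. The number of cells is $2^{(k+1)m+1}+2|J|\le2^{3km}$, and $\boldsymbol m$ is constant on each rank.

Label $(p,z)$ by $p$. For $j=(s,i)$, label $U_{j,b}$ as follows:

- by $j$ if $|s|<k$;
- by $(j,b)$ if $s=-k$;
- by $(j,b)$ in $\mathcal X$ and by $(j,-b)$ in $\mathcal Y$ if $s=k$.

**Convex Co-OT is large.** Take any couplings $\pi_0,\pi_1$. Let $H=I_1\pi_1/n_0-\pi_0I_1/n_1$ be the first normalized residual in (2). Define:

- $h_{p,j}$, the $\ell_1$ norm of $H$ on rows of parity $p$ and columns at position $j$;
- $\zeta$, the $\pi_0$-mass of pairs with different labels;
- $\xi_j$, the $\pi_1$-mass of pairs with different labels whose second member is at position $j$;
- $\lambda_j=\sum_{b,b'}bb'\,\pi_1(U_{j,b'},U_{j,b})$.

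Signs in different $p$-blocks are independent under the uniform measure on $\Sigma_p$. Therefore

$$\sum_{z\in\Sigma_p,\,b}z_jb\,H\big((p,z),U_{j,b}\big)=\frac14\sum_{j',b,b'}bb'\pi_1(U_{j',b'},U_{j,b})-\frac1{n_1}\sum_{z,p',z'}z_jz'_j\,\pi_0\big((p,z),(p',z')\big),$$

where $j'$ ranges over the $p$-block of $j$.

The left side has absolute value at most $h_{p,j}$. The first term on the right is within $\xi_j/4$ of $\lambda_j/4$. If $\{j,j^+\}$ is a $p$-block, the summands with $p'=p$ in the last term are the same for $j$ and $j^+$. Subtracting the two identities gives

$$|\lambda_j-\lambda_{j^+}|\le4(h_{p,j}+h_{p,j^+})+\xi_j+\xi_{j^+}+8\zeta/n_1.$$

The end labels give $\lambda_j\ge1/|J|-2\xi_j$ at $s=-k$, and $\lambda_j\le-1/|J|+2\xi_j$ at $s=k$. Sum over the $2km\le n_1/2$ two-element blocks and telescope:

$$\frac2{2k+1}\le4\|H\|_1+3\sum_j\xi_j+4\zeta.$$

The right side is at most $C$ times the objective (2). Thus $D^{\rm cvx}\ge c/k$.

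**The CCWL distance is small.** We use a Markovian coupling of random walks, following the interpretation in [12]. Give position $(s,i)$ the *default sign* $+1$ if $s\le0$, and $-1$ otherwise. Let $\chi^p\in\Sigma_p$ assign to each $p$-block the default sign of its member with smallest $s$.

Define a kernel $\mathsf T$ on pairs of cells as follows.

- From $((p,z),(p,z'))$, choose $j$ uniformly and move to $(U_{j,z_j},U_{j,z'_j})$.
- From $(U_{j,b},U_{j,b'})$, choose $(p,z)$ uniformly in $U_{j,b}$ and move to $((p,z),(p,\chi z))$. Here $\chi$ equals $bb'$ on the $p$-block of $j$ and equals $\chi^p$ elsewhere.

These moves couple the uniform coboundary and boundary measures. Degrees are constant on each rank, so two consecutive moves couple the pair channels. Induction in (1) now shows that, on such pairs of rank $r$,

$$d_t\le\sum_{q=0}^{2t}a_{t,r,q}\,\mathsf T^qd_0,$$

with nonnegative coefficients of sum at most $1$.

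In rank $0$, start from a uniform vertex $(p,z)$ paired with $(p,\chi^pz)$. In rank $1$, start from a uniform cell $U_{j,b}$ paired with the cell $U_{j,b'}$ for which $bb'$ is the default sign of $j$. It suffices to bound the probability of a label mismatch at each fixed time.

Call a pair $(U_{j,b},U_{j,b'})$ *bad* if $bb'$ is not the default sign of $j$. Labels differ only at bad pairs with $|s|=k$. If $s\notin\{0,1\}$, the default sign is constant on both blocks containing $(s,i)$. So a bad pair at such a position must be preceded by a bad rank-$1$ pair whose position lies in the same block, for the intervening parity.

A mismatch therefore requires each of the last $k-1$ position choices to fall in the block of the previous position. Each choice does so with conditional probability at most $2/|J|\le1/(km)$. Hence $D^{(t)}\le(km)^{-(k-1)}$ for all $t$. □

### C.2 An amplifier built from flags

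Write $N=4k+2$, $m=2^N-1$ and $\Lambda=24N$. Note that $N\le6k$ and that $3$ divides $m$.

**Lemma C.1 (Amplifier).** *There are a set $\Omega$ of size $m$, a nonempty set $Z$, a map $\phi:Z\to\Omega$, a symmetric stochastic matrix $\mathsf M$ on $Z$, and a matrix $\Gamma^-$ on $Z\times U$, where $U=[24]\times\Omega$, with the following properties. Put $\Gamma^+(z,(l,a))=m\,\mathbf 1[\phi(z)=a]$. Let $\mathsf J$ be the kernel on $U$ that keeps $l$ and resamples $a$ uniformly, and let $\mathbf 1$ be the all-ones $Z\times U$ matrix.*

1. *$\Gamma^-\mathsf J=\Gamma^+\mathsf J=\mathsf M\Gamma^+=\mathbf 1$, and $(\mathsf M-I)\Gamma^-=(\mathbf 1-\Gamma^-)/\Lambda$.*
2. *If $\phi(z)\ne\phi(z')$, then $\|\Gamma^-_z-\Gamma^-_{z'}\|_1\ge m/12$.*
3. *The entries of $\Gamma^-$ lie in $[0,m]$. Its rows are distinct, and each has an entry in $(0,m)$.*
4. *$|Z|\le2^{CN^2}$, and the entries of $\Gamma^-$ are rational with a common denominator $Q\le2^{CN^2}$.*

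*Proof.* **A code.** We choose $\mathcal C\subseteq\mathbb Z_3^{24k}$ of size $m$ and minimum Hamming distance at least $8k$, invariant under adding the all-ones word. The greedy Gilbert–Varshamov argument builds it one orbit of three words at a time. Indeed, a ball of radius $8k$ contains at most $2^{32k}$ words, and $m2^{32k}<2^{38k}<3^{24k}$. By invariance, each coordinate of a uniform codeword is uniform.

Let $\Omega=\mathbb F_2^N\setminus\{0\}$, and identify it with $\mathcal C$ by any bijection.

**Colored flags.** A flag is a chain $F_0\subset\dots\subset F_N$ of subspaces of $\mathbb F_2^N$ with $\dim F_i=i$. For $0<i<N$, there are three choices of $F_i$ once $F_{i-1}$ and $F_{i+1}$ are fixed.

Let $b\in[k]$. Given $F_{4b-2}$ and $F_{4b+1}$, the possible pairs $(F_{4b-1},F_{4b})$ are the edges of a 3-regular bipartite graph. By Kőnig's theorem, we can fix a proper edge coloring of each such graph by $\mathbb Z_3$. This gives every flag $k$ colors. Call the indices $4b-1$ and $4b$ *inner*. Varying the subspace at either one of them makes color $b$ take each value once, and leaves the other colors unchanged.

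Let $Z$ be the set of tuples $z=(F^1,\dots,F^{24})$ of flags whose word of $24k$ colors lies in $\mathcal C$. Let $\phi(z)$ be that word. Then $0<|Z|\le2^{24N^2}$.

**Resampling.** Let $T_0$ and $T_1$ be the even and the odd indices in $[2,N-1]$, and let $T_2=T_1\cup\{1\}$. For each of these sets $T$, let $\mathsf E_T$ replace $z$ by a uniform element of $Z$ that agrees with $z$, in all 24 flags, at all indices outside $T$. This matrix is symmetric and stochastic.

No two indices of $T$ are consecutive, and $T$ contains exactly one inner index for each $b$. So, for every choice of the non-inner subspaces being resampled, the choices of the inner ones correspond bijectively, coordinate by coordinate, to color words. Two facts follow. The new word is uniform in $\mathcal C$, and each individual resampled subspace is uniform among its three options.

**Weights.** We define numbers $f_1>\dots>f_N=0$. Write

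$$\Phi_i=\sum_{j>i}2^{j-1}(1-f_j),\qquad0\le i\le N,$$

and set, in decreasing order of the index,

$$f_i=f_{i+1}+\frac{2^{-i}\Phi_i}{4N}\quad(2\le i\le N-1),\qquad f_1=1+\Phi_1.$$

Then $\Phi_0=\Phi_N=0$. We claim that

$$2^{N-2}\le\Phi_i\le2^N\qquad(1\le i\le N-1).\tag{12}$$

Suppose that (12) holds at all indices above $i$ in this range. Then $0\le2^{j-1}f_j\le2^N/(4N)$ for every $j>i$. Since $2^{N-1}\le\sum_{j>i}2^{j-1}\le2^N$, (12) follows at $i$.

The same estimate gives $f_2\le\Phi_1/2$, so $f_1-f_2\ge\Phi_1/2$. Put

$$r_1=\frac{3\Phi_1}{2\Lambda(f_1-f_2)}\le\frac3\Lambda,\qquad r_i=\frac12\quad(2\le i\le N-1).$$

These choices ensure that

$$\frac{2^ir_i}3(f_i-f_{i+1})=\frac{\Phi_i}\Lambda\qquad(1\le i\le N-1).\tag{13}$$

For $a\in\Omega$, let $h_F(a)=\min\{i:a\in F_i\}$. Define

$$\Gamma^-(z,(l,a))=f_{h_{F^l}(a)},\qquad\mathsf M=\tfrac12\mathsf E_{T_0}+\big(\tfrac12-r_1\big)\mathsf E_{T_1}+r_1\mathsf E_{T_2}.$$

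**Property 1.** Exactly $2^{i-1}$ vectors have $h_F(a)=i$, so $\Phi_0=0$ gives $\Gamma^-\mathsf J=\mathbf 1$. The identity $\Gamma^+\mathsf J=\mathbf 1$ is immediate. The word is uniform after every move, so $\mathsf M\Gamma^+=\mathbf 1$.

Under $\mathsf M$, index $i$ is resampled with probability $r_i$. A vector in $F_{i+1}\setminus F_{i-1}$ belongs to exactly one of the three options for $F_i$. So $h_{F^l}(a)$ moves from $i$ to $i+1$ with probability $2r_i/3$, moves to $i-1$ with probability $r_{i-1}/3$, and otherwise stays fixed. Here $r_0=r_N=0$. By (13), the expected change in $f$ is

$$\frac{\Phi_{i-1}-\Phi_i}{2^{i-1}\Lambda}=\frac{1-f_i}\Lambda.$$

This is the last identity in Property 1.

**Property 2.** Since $f$ is decreasing,

$$\|\Gamma^-_z-\Gamma^-_{z'}\|_1=\sum_l\sum_{i=1}^{N-1}(f_i-f_{i+1})\,|F_i^l\,\triangle\,F_i'^{\,l}|.$$

Different colors of a flag depend on disjoint sets of indices. So if $\phi(z)\ne\phi(z')$, at least $8k$ pairs $(l,i)$ with $i\ge2$ satisfy $F_i^l\ne F_i'^{\,l}$. For each of them, the symmetric difference has at least $2^i$ elements, and $f_i-f_{i+1}\ge2^{N-i}/(16N)$ by (12). The sum is at least $8k\,2^N/(16N)\ge m/12$.

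**Properties 3 and 4.** We have $f_i\ge0$ and $\sum_i2^{i-1}f_i=m$, so $f_i\le m$ and $0<f_2<m$. Since $f$ is strictly decreasing, a row of $\Gamma^-$ determines its flags. The recursion shows that $Q=(4N2^N)^N$ is a common denominator. □

### C.3 Chaining the amplifiers (Proposition 4.2)

By Property 1, every row of $\Gamma^\pm$ sums to $24m$. Summing the two identities involving $\mathsf M$ over $Z$ shows that every column sums to $|Z|$.

**Two weighted graphs.** Form a chain of layers $U_0,Z_1,U_1,\dots,Z_t,U_t$, each a copy of $U$ or $Z$. Join $Z_s$ to $U_{s-1}$ with weights $\Gamma^-$, and to $U_s$ with weights $\Gamma^+$. Take a left and a right copy of this chain, and identify their last layers $U_t$. This is the graph for $\mathcal X$.

For $\mathcal Y$, replace the weights between the right copy of $Z_t$ and $U_t$ by $\Gamma^+\Pi$. Here $\Pi$ applies a fixed-point-free permutation of $\Omega$ to the second coordinate of $U$.

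**The two complexes.** Put $L=Qm$. Replace each node $u$ of a $U$-layer by the vertices $(u,\xi)$, $\xi\in\mathbb Z_L$. Replace each node $z$ of a $Z$-layer by the rank-$1$ cells

$$\{(u,\xi+j):\ 0\le j<Q\,\Gamma(z,u)\},\qquad\xi\in\mathbb Z_L,$$

where $\Gamma(z,u)$ is the weight in the graph and $u$ ranges over the two adjacent layers.

These sets are distinct. Each determines its layer and, by Property 3, its node $z$. It also meets some fiber in a nonempty proper cyclic interval, which determines $\xi$.

There are at most $t\,2^{CN^2}$ cells. By the row and column sums above, $\boldsymbol m$ depends only on the layer and is the same in both complexes.

Label each cell by its layer, distinguishing left from right. For a vertex over $(l,a)$, add $l$ to the label. In the two layers $U_0$, add $a$ as well.

**Convex Co-OT is small.** On the layers of the weighted graphs, use the symmetric stochastic matrices

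$$S_{U_s}=I+\Lambda^{s-t}(\mathsf J-I),\qquad S_{Z_s}=I+\Lambda^{s-t}(\mathsf M-I).$$

Property 1 gives

$$S_{Z_s}\Gamma^-=\Gamma^-S_{U_{s-1}},\qquad S_{Z_s}\Gamma^+=\Gamma^+S_{U_s},$$

and symmetry gives the transposed identities. At the twisted link we have $S_{Z_t}=\mathsf M$ and $S_{U_t}=\mathsf J$. Both required identities hold there too, because

$$\mathsf M\Gamma^+=\Gamma^+\Pi\mathsf J=\Gamma^+\mathsf J=\mathsf M\Gamma^+\Pi=\mathbf 1.$$

Tensor these matrices with the uniform kernel on $\mathbb Z_L$. The incidence block over $(z,u)$ has all row and column sums equal to $Q\Gamma(z,u)$. Multiplying it by the uniform kernel, on either side, therefore gives $Q\Gamma(z,u)$ times that kernel. Hence both residuals in (2) vanish.

Augmented attributes are mismatched only in the layers $U_0$, with probability at most $\Lambda^{-t}$. Thus $D^{\rm cvx}\le\beta_0\Lambda^{-t}$.

**The CCWL distance is large.** Put $c_0=\alpha/1152$. Cells with different labels satisfy $d_j\ge\sigma\alpha^j\ge\sigma c_0^j$. For $x\in X$ and $y\in Y$ in corresponding layers, we prove the following by induction.

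- **(U)** If they lie over different nodes of $U_s$, with $s<t$, then $d_{2s}(x,y)\ge\sigma c_0^{2s}$.
- **(Z)** If they lie over nodes of $Z_s$ with different words, then $d_{2s-1}(x,y)\ge\sigma c_0^{2s-1}$.

The labels give (U) at $s=0$.

Assume (U) at $s-1$, and take $x,y$ as in (Z). The boundary measure of a cell over $z$ gives the fiber of $u\in U_{s-1}$ mass $\Gamma^-(z,u)/(48m)$. Consider any coupling of the two boundary measures. By Property 2 and the equality of row sums, with probability at least

$$\frac12\cdot\frac{m/12}{48m}=\frac1{1152},$$

the first vertex lies over a node of $U_{s-1}$ and the second does not lie over that node. Such a pair has $d_{2s-2}\ge\sigma c_0^{2s-2}$, by (U) or by its labels. Now (1) gives (Z) at $s$.

Assume (Z) at $s<t$, and take vertices $x,y$ over $(l,a)\ne(l',a')$ in $U_s$. If $l\ne l'$, their labels differ. Otherwise $a\ne a'$. Half of the coboundary of $x$ lies in $Z_s$ and has word $a$, whereas no cell in the coboundary of $y$ does. So (Z), the labels, and (1) give (U) at $s$.

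Finally, let $x\in X$ lie over $(l,a)\in U_t$. Its left and right cofaces all have word $a$. For any $y\in Y$ in $U_t$, the left and right cofaces have two different words, so on at least one side the word is not $a$. The preceding argument gives $d_{2t}(x,y)\ge\sigma c_0^{2t}$. The labels give the same bound for every other $y\in Y$. Therefore

$$D_{\rm CCWL}\ge\frac{w_0}{(w_0+w_1)(2t+1)}\,\sigma c_0^{2t}\ge e^{-Ct}.\qquad\square$$

## D Proof of sharp stability (Theorem 4.3)

**The first modulus.** For $\delta\ge1/n$, the upper bound follows from (4). For the lower bound, apply Proposition 4.1 with

$$k=1+\Big\lceil\frac{2\log(1/\delta)}{\log\log n}\Big\rceil,\qquad m=\Big\lfloor\frac{\log_2n}{3k}\Big\rfloor.$$

In the stated range, $k\le4\log(1/\delta)/\log\log n=o(\log n)$. For large $n$, we therefore have $m\ge1$ and $km\ge(\log_2n)/6\ge\sqrt{\log n}$. The complexes lie in $\mathfrak C_n$ and satisfy

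$$D_{\rm CCWL}\le(\log n)^{-(k-1)/2}\le\delta,\qquad D^{\rm cvx}\ge\frac{c\log\log n}{\log(1/\delta)}.$$

**The second modulus.** For $\varepsilon\le n^{-3}$ we have $n^2\varepsilon\le\varepsilon^{1/3}$, so (6) gives $\omega_n'(\varepsilon)\le C\varepsilon^{c/\log\log n}$. For large $n$, the prefactor is absorbed by decreasing $c$.

For the lower bound, take the largest $N\equiv2\pmod4$ for which the factor $2^{CN^2}$ in Proposition 4.2 is at most $\sqrt n$. Then $N=\Theta(\sqrt{\log n})$. Put

$$t=\Big\lceil\frac{\log(\beta_0/\varepsilon)}{\log(24N)}\Big\rceil=\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log n}\Big).$$

For large $n$, we have $1\le t\le\sqrt n$. The complexes of Proposition 4.2 then lie in $\mathfrak C_n$, with $D^{\rm cvx}\le\varepsilon$ and $D_{\rm CCWL}\ge\varepsilon^{C/\log\log n}$.

**The factor $n^2$.** Let $m=\lfloor(n-6)/3\rfloor$. Both complexes have vertices $a,a',b,b',v_1,\dots,v_m$. Their rank-$1$ cells are $\{a,a'\}$, $\{b,b'\}$, and the edges of a cycle on the $v_i$. The rank-$2$ cells are $\{a,a',v_i\}$ in $\mathcal X$ and $\{b,b',v_i\}$ in $\mathcal Y$. Give the vertices $a,a'$ one label and all other cells another.

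Match vertices and cycle edges identically, exchange the two remaining edges, and match rank-$2$ cells by their index. This preserves augmented attributes and all incidences except eight entries of $I_1$. Hence $D^{\rm cvx}\le C/n^2$.

Two boundary steps from a rank-$2$ cell reach $\{a,a'\}$ in $\mathcal X$ and $\{b,b'\}$ in $\mathcal Y$. Hence $d_2(x,y)\ge\sigma\alpha^2$ for all $x\in X_2$ and $y\in Y_2$. The same bound holds for $y$ of any other rank. Thus $D_{\rm CCWL}\ge c$.

**No fixed exponent.** Fix $a,\gamma>0$. In Proposition 4.1, take $m=1$ and $n=2^{3k}$, and let $k\to\infty$. Then

$$n^aD_{\rm CCWL}^{\gamma}\le2^{3ak}k^{-\gamma(k-1)}=o(1/k),$$

whereas $D^{\rm cvx}\ge c/k$.

In Proposition 4.2, fix $N$ with $(24N)^\gamma>e^{C}$, and let $t\to\infty$. Then $n$ grows linearly in $t$, so $n^a(D^{\rm cvx})^\gamma=o(e^{-Ct})$, whereas $D_{\rm CCWL}\ge e^{-Ct}$. □
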